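# The Complete Lattices in Which the Minimax Theorem for Mixed Concave–Convex Functions Holds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Wu, and Wang (*J. Math. Anal. Appl.* **186** (1994), 402–413) proved a minimax theorem for functions with values in a complete dense totally ordered space. They assume quasi-convexity and lower semi-continuity in one variable, and upper semi-continuity, connectedness, and a compactness condition in the other. We extend their theorem to functions with values in any C-continuous frame. We also prove that, when no separation axioms are imposed, it holds in no other complete lattice. Corresponding characterizations are given for Hausdorff spaces and for Sion's theorem with a compact set for the maximizing variable. Sections 3 and 4 contain applications to variational inequalities and coincidence points.

## 1. Introduction and Preliminaries

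Wu [15] observed that connectedness can replace convexity in minimax theorems. This idea led to topological versions of Sion's theorem [13] by Stachó [14], Kindler and Trost [8], König [10], Greco and Horvath [4], and others. With vector payoffs in mind, Komornik [9] admitted values in a totally ordered space. The same is done in the theorem of Chang, Wu, and Wang [2, Theorem 2.1], which is the closest predecessor of our result. Minimax results for partially ordered values are known under hypotheses of other kinds. See Bardaro and Ceppitelli [1] for Riesz spaces, Ferro [3] for Pareto extrema, and Guo, Mu, and Tu [5] for $L^0$-modules.

Both sides of the equality $\sup\inf f=\inf\sup f$ make sense in any complete lattice $Z$, and so does the question whether the theorem of [2] remains true there. We answer it completely. Theorem 2.1 proves the equality when $Z$ is a C-continuous frame, and Theorem 2.2 shows that this class cannot be enlarged. Theorem 2.3 settles the same question for Hausdorff spaces and for Sion's theorem. The class contains all completely distributive lattices. It also contains lattices with no nonconstant complete homomorphism into a chain, for which the usual reduction to the totally ordered case is unavailable. The improvement concerns the range of $f$; for real-valued functions we claim nothing essentially new.

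Spaces are nonempty, and no separation axiom is assumed unless it is stated. The empty subset counts as connected. We write $\mathscr F(X)$ for the family of nonempty finite subsets of $X$. The letter $Z$ denotes a complete lattice with least element $0=\sup\varnothing$ and greatest element $1=\inf\varnothing$. For $S\subset Z$, ${\downarrow}S$ is the set of elements lying below some member of $S$.

**Definition 1.1** [14]. An *interval space* is a topological space $X$ in which each pair of points $x_1,x_2$ is assigned a connected set $[x_1,x_2]=[x_2,x_1]$ containing them. Convex subsets of topological vector spaces are given their line segments.

**Definition 1.2.** A mapping $g$ from a topological space into $Z$ is *upper* (*lower*) *semi-continuous* if $\{g\ge z\}$ (respectively $\{g\le z\}$) is closed for every $z\in Z$. On an interval space, $g$ is *quasi-convex* if $g(x)\le g(x_1)\vee g(x_2)$ whenever $x\in[x_1,x_2]$, and *quasi-concave* if $g(x)\ge g(x_1)\wedge g(x_2)$ whenever $x\in[x_1,x_2]$.

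Any infimum of upper semi-continuous mappings is upper semi-continuous, and dually.

**Definition 1.3.** A mapping $g:Y\to Z$ is *level-connected* if, for all $y,y'\in Y$,
$$g(y)\wedge g(y')=\sup\{\inf g(K): K\subset Y\text{ is connected and } y,y'\in K\}.$$

**Definition 1.4.** $Z$ is a *frame* if
$$a\wedge\sup S=\sup_{s\in S}(a\wedge s)\qquad(a\in Z,\ S\subset Z).\tag{1.1}$$

In a frame, for any $a,w$ there is an element $a\to w$ such that $a\wedge z\le w$ if and only if $z\le (a\to w)$. Conversely, the existence of these elements implies (1.1).

A set $S\subset Z$ is *Scott-closed* if $S={\downarrow}S$ and $S$ contains the supremum of each of its nonempty directed subsets.

**Definition 1.5** (Ho and Zhao [6]). Write $c\prec z$ if $c$ belongs to every nonempty Scott-closed set $S$ with $\sup S\ge z$. The lattice $Z$ is *C-continuous* if $z=\sup\{c:c\prec z\}$ for every $z$.

**Proposition 1.1.** *We have $c\prec z$ if and only if the following holds:*

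(P) *if $K$ is a compact space, $g:K\to Z$ is upper semi-continuous, and $\sup g(K)\ge z$, then $g(k)\ge c$ for some $k\in K$.*

*Proof.* Let $K,g$ be as in (P), and let $D\subset{\downarrow}g(K)$ be nonempty and directed. The closed sets $\{g\ge d\}$, $d\in D$, have the finite intersection property, so $g(k)\ge\sup D$ for some $k$. Thus ${\downarrow}g(K)$ is Scott-closed, and $c\prec z$ implies (P).

Conversely, give a nonempty Scott-closed set $S$ the topology whose subbasic closed sets are $\{s\in S:s\ge a\}$, $a\in Z$. Suppose the sets corresponding to a family $(a_j)$ have the finite intersection property. Then all finite joins of the $a_j$ lie in $S$, so $\sup_j a_j$ lies in $S$ and is a common point. By Alexander's subbase theorem, $S$ is compact. The inclusion $S\to Z$ is upper semi-continuous. Hence, if $\sup S\ge z$, (P) gives $c\in S$. ∎

Write $c\prec_H z$ if (P) holds for all compact Hausdorff $K$. Call $Z$ *$C_H$-continuous* if $z=\sup\{c:c\prec_H z\}$ for every $z$. Discrete spaces with one or two points show that
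$$c\prec z\ \Rightarrow\ c\le z,\qquad\quad c\prec z\le a\vee b\ \Rightarrow\ c\le a\ \text{ or }\ c\le b,\tag{1.2}$$
and the same holds for $\prec_H$.

**Proposition 1.2.** *$Z$ is C-continuous if and only if*
$$\inf_{i\in I}\ \sup g_i(K_i)=\sup_{(k_i)\in\prod K_i}\ \inf_{i\in I}g_i(k_i)\tag{1.3}$$
*for every nonempty family of upper semi-continuous mappings $g_i:K_i\to Z$ on compact spaces. It is $C_H$-continuous if and only if this holds for compact Hausdorff spaces.*

*Proof.* The inequality $\ge$ in (1.3) is always true. If $z$ is the left side and $c\prec z$, then (P) provides points $k_i$ with $g_i(k_i)\ge c$. So C-continuity implies (1.3).

Conversely, fix $z$. Among the mappings $g$ occurring in (P), choose one for each possible range. For this family the left side of (1.3) is $z$, and each element $\inf_i g_i(k_i)$ satisfies (P). The Hausdorff case is identical. ∎

In particular, complete distributivity implies C-continuity, which implies $C_H$-continuity, which implies distributivity.

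**Proposition 1.3.** *A mapping $g:Y\to Z$ is level-connected in each of the following cases:*

(a) *all sets $\{g\ge z\}$ are connected;*

(b) *$Y$ is an interval space and $g$ is quasi-concave;*

(c) *$Z$ is a complete dense chain and all sets $\{g>z\}$ are connected.*

*Proof.* Put $d=g(y)\wedge g(y')$. Every $K$ containing $y,y'$ has $\inf g(K)\le d$. In (a) take $K=\{g\ge d\}$, and in (b) take $K=[y,y']$. In (c) take $K=\{g>z\}$ for each $z<d$, and use $d=\sup\{z:z<d\}$. ∎

## 2. Minimax Inequalities

For $f:X\times Y\to Z$ and finite $A\subset X$, put
$$f_A(y)=\inf_{x\in A}f(x,y),\qquad z_*=\sup_{y\in Y}\inf_{x\in X}f(x,y),\qquad z^*=\inf_{x\in X}\sup_{y\in Y}f(x,y).$$
We always have $z_*\le z^*$.

**Theorem 2.1.** *Let $X$ be an interval space, $Y$ a topological space, and $Z$ a C-continuous frame. Suppose that $f:X\times Y\to Z$ has these properties:*

(i) *$f(x,\cdot)$ is upper semi-continuous for each $x\in X$;*

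(ii) *$f_A$ is level-connected for each $A\in\mathscr F(X)$;*

(iii) *for each $y\in Y$, $f(\cdot,y)$ is quasi-convex and its restriction to every interval is lower semi-continuous;*

(iv) *there are $A_0\in\mathscr F(X)$ and a compact set $L\subset Y$ such that $b=\sup f_{A_0}(Y\setminus L)$ satisfies*
$$z^*\le b\vee u\ \Rightarrow\ z^*\le u\qquad(u\in Z).$$

*Then $z_*=z^*$.*

Condition (iv) holds if $Y$ is compact. It also holds if $Z$ is a chain and $b<z^*$.

*Proof.* Put $v(A)=\sup f_A(Y)$. We first prove, by induction on $|A|$, that
$$v(A)\ge z^*\qquad(A\in\mathscr F(X)).\tag{2.1}$$
This is clear for singletons. Assume it for sets of at most $n$ points, and let $A=H\cup\{x_1,x_2\}$ with $|H|=n-1$. Put $w=v(A)$. For $x\in[x_1,x_2]$ and $i=1,2$, define
$$p_i(x)=\sup_{y\in Y}\big(f_H(y)\wedge f(x_i,y)\wedge f(x,y)\big).$$
Quasi-convexity, distributivity, and the induction hypothesis give
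$$p_1(x)\vee p_2(x)=v(H\cup\{x\})\ge z^*,\qquad p_i(x_i)=v(H\cup\{x_i\})\ge z^*.\tag{2.2}$$

We claim that
$$p_1(x)\wedge p_2(x)\le w.\tag{2.3}$$
Let $g=f_{H\cup\{x\}}$. By (1.1) and (ii), $p_1(x)\wedge p_2(x)$ is the supremum of the elements
$$d=f(x_1,y)\wedge f(x_2,y')\wedge\inf g(K),$$
where $K\subset Y$ is connected and $y,y'\in K$. Fix such a $d$, and let $e\prec d$. For every $k\in K$,
$$d\le f(x,k)\le f(x_1,k)\vee f(x_2,k).$$
By (1.2), the closed sets $\{f(x_1,\cdot)\ge e\}$ and $\{f(x_2,\cdot)\ge e\}$ cover $K$. The first contains $y$ and the second contains $y'$, so they share a point $k\in K$. Since also $f_H(k)\ge d\ge e$, we get $e\le f_A(k)\le w$. By C-continuity $d\le w$, which proves (2.3).

Suppose that $z^*\not\le w$. Choose $c\prec z^*$ with $c\not\le w$, and let
$$E_i=\{x\in[x_1,x_2]:c\wedge p_i(x)\le w\},\qquad i=1,2.$$
By (1.1),
$$E_i=\bigcap_{y\in Y}\Big\{x\in[x_1,x_2]:f(x,y)\le\big((c\wedge f_H(y)\wedge f(x_i,y))\to w\big)\Big\},$$
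so $E_i$ is closed in $[x_1,x_2]$ by (iii).

By (2.2) and (1.2), each $x\in[x_1,x_2]$ satisfies $c\le p_1(x)$ or $c\le p_2(x)$. By (2.3), $x\in E_2$ in the first case and $x\in E_1$ in the second. In particular, $x_1\in E_2$ and $x_2\in E_1$. A point $x\in E_1\cap E_2$ would give
$$c=(c\wedge p_1(x))\vee(c\wedge p_2(x))\le w,$$
which is false. Thus $E_1,E_2$ partition the connected set $[x_1,x_2]$ into two nonempty closed subsets. This contradiction proves (2.1).

Now let $c\prec z^*$ and $c\not\le b$. For every finite $A\supset A_0$, (2.1) gives $z^*\le b\vee\sup f_A(L)$. Adjoin an isolated point to $L$, and extend $f_A|_L$ by giving it the value $b$ there. Then (P) shows that $\{y\in L:f_A(y)\ge c\}$ is nonempty. These closed subsets of $L$ decrease as $A$ increases, so they have a common point. Hence $c\le z_*$.

Every $c\prec z^*$ therefore lies below $b$ or below $z_*$. It follows that $z^*\le b\vee z_*$, and (iv) gives $z^*\le z_*$. ∎

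*Remark.* A complete chain is a frame. Each of its nonempty Scott-closed sets contains its supremum, so $z\prec z$ for all $z$, and the chain is C-continuous. By Proposition 1.3(c), Theorem 2.1 therefore contains [2, Theorem 2.1].

The induction on $|A|$, with connectedness used once in each variable, is the classical scheme of [2, 7, 8, 14]. There one works at a fixed level $z<z^*$, using the fact that a supremum exceeding $z$ has a term exceeding $z$. This fails in lattices, and the functions $p_1,p_2$ take its place.

We turn to the converse. The following construction will be used three times. Let $X$ be convex, let $G:Y\to Z$ be upper semi-continuous, and let $T(x)\subset Y$, $x\in X$, be closed sets such that each set $\{x:y\notin T(x)\}$ is closed and convex. Define
$$f(x,y)=\begin{cases}G(y),&y\in T(x),\\0,&y\notin T(x).\end{cases}\tag{2.4}$$
For $c\ne0$ we have $\{f(x,\cdot)\ge c\}=T(x)\cap\{G\ge c\}$. Each set $\{f(\cdot,y)\le z\}$ is either $X$ or $\{x:y\notin T(x)\}$. Thus $f(x,\cdot)$ is upper semi-continuous, $f(\cdot,y)$ is lower semi-continuous and quasi-convex, and
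$$z^*=\inf_{x}\ \sup G(T(x)),\qquad z_*=\sup G\Big(\bigcap_xT(x)\Big).\tag{2.5}$$
We write $\Delta(I)$ for the convex set of finitely supported probability vectors in the product space $\mathbb R^I$.

**Theorem 2.2.** *For a complete lattice $Z$ the following are equivalent.*

(a) *$Z$ is a C-continuous frame.*

(b) *$z_*=z^*$ whenever $X$ is an interval space, $Y$ is a topological space, and $f:X\times Y\to Z$ satisfies* (i)–(iv).

(c) *$z_*=z^*$ whenever $X,Y$ are interval spaces, $Y$ is compact, each $f(x,\cdot)$ is upper semi-continuous and quasi-concave, and each $f(\cdot,y)$ is lower semi-continuous and quasi-convex.*

*Proof.* Theorem 2.1 gives (a)⇒(b), and Proposition 1.3(b) gives (b)⇒(c). Assume (c).

*Step 1: $Z$ is C-continuous.* We verify (1.3). Let
$$Q_i=(K_i\times[0,1])/(K_i\times\{0\})$$
be the cone over $K_i$, with vertex $o$ and base $K_i\times\{1\}$. Define $h_i(o)=1$ and $h_i(k,t)=g_i(k)$ for $t>0$. Each set $\{h_i\ge c\}$ is closed, contains $o$, and is path-connected.

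Put $Y_i=Q_i\times Q_i$ and $G_i(q,q')=h_i(q)\wedge h_i(q')$. Let $B_i\subset Y_i$ be the closed set of pairs with at least one entry in the base. The set
$$M_i(c)=\{G_i\ge c\}=\{h_i\ge c\}\times\{h_i\ge c\}$$
is nonempty, closed, and path-connected. The set $N_i(c)=M_i(c)\cap B_i$ is empty or path-connected. Indeed, if it is nonempty, fix a point $q$ of the base with $h_i(q)\ge c$. Given a pair in $N_i(c)$, keep one entry that lies in the base fixed and move the other to $q$ inside $\{h_i\ge c\}$. Then move the remaining entry to $q$.

On the compact space $Y=\prod Y_i$, let $G(y)=\inf_iG_i(y_i)$. For $x\in X=\Delta(I)$, let
$$T(x)=\{y:y_i\in B_i\text{ for some }i\in\operatorname{supp}x\}.$$
This set is closed, and
$$\{x:y\notin T(x)\}=\{x:x_i=0\text{ whenever }y_i\in B_i\}$$
is closed and convex. Define $f$ by (2.4).

Every intersection of sets of the form $\{f(x,\cdot)\ge z\}$ is connected. To see this, note that such an intersection is either the path-connected space $Y$ or a set $\{G\ge c\}\cap\bigcap_{x\in A}T(x)$, where $A\subset X$ may be infinite. The latter is the union of the sets
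$$P_J=\prod_{i\in J}N_i(c)\times\prod_{i\notin J}M_i(c)$$
over all $J\subset I$ that meet $\operatorname{supp}x$ for every $x\in A$. The nonempty $P_J$ are path-connected, and any two of them meet, since $P_J\cap P_{J'}=P_{J\cup J'}$ then has nonempty factors.

Let $[y,y']$ be the intersection of all sets $\{f(x,\cdot)\ge z\}$ containing $y$ and $y'$. This makes $Y$ an interval space on which each $f(x,\cdot)$ is quasi-concave. By (c), $z_*=z^*$.

If $i\in\operatorname{supp}x$ and $k\in K_i$, consider the point $y$ with $y_i=((k,1),o)$ and all other coordinates $(o,o)$. It lies in $T(x)$, and $G(y)=g_i(k)$. By (2.5), $z^*$ is at least the left side of (1.3). If $y\in\bigcap_xT(x)$, then every $y_i$ has an entry $(k_i,1)$, so $G(y)\le\inf_ig_i(k_i)$. Thus $z_*$ is at most the right side of (1.3). This proves (1.3). In particular, $Z$ is distributive.

*Step 2: $Z$ is a frame.* Otherwise there are $a\in Z$ and a family $(s_\alpha)_{\alpha<\kappa}$, indexed by an ordinal, such that
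$$a\wedge\sup_\alpha s_\alpha\not\le w,\qquad\text{where } w=\sup_\alpha(a\wedge s_\alpha).$$
Put $d_\beta=w\vee\sup_{\alpha<\beta}s_\alpha$ for $\beta\le\kappa$. Let $\lambda$ be the least ordinal with $a\wedge d_\lambda\not\le w$. Since $d_0=w$ and $a\wedge d_{\alpha+1}=(a\wedge d_\alpha)\vee(a\wedge s_\alpha)$, it is a nonzero limit ordinal. The element $a'=a\wedge d_\lambda$ satisfies $a'>w$, and $a'\wedge d_\alpha=w$ for $\alpha<\lambda$.

Let $X$ be $\lambda\times[0,1)$ in the lexicographic order, with a last point $\infty=(\lambda,0)$ added. This order is complete and dense, so the order topology and the closed order intervals make $X$ a Hausdorff interval space. Define
$$\varphi(\alpha,0)=d_\alpha\quad(\alpha\le\lambda),\qquad\varphi(\alpha,t)=d_{\alpha+1}\quad(\alpha<\lambda,\ 0<t<1),$$
and put $\psi(x)=a'$ for $x<\infty$ and $\psi(\infty)=w$.

Both mappings are monotone, hence quasi-convex. Each set $\{\psi\le z\}$ is $X$, $\{\infty\}$, or empty. If $\{\varphi\le z\}$ is nonempty, there is a largest $\beta\le\lambda$ with $d_\beta\le z$, because $d_\gamma=\sup_{\alpha<\gamma}d_\alpha$ at nonzero limit ordinals $\gamma$. Then $\{\varphi\le z\}=\{x:x\le(\beta,0)\}$. So both mappings are lower semi-continuous. Moreover, $\varphi\wedge\psi=w$ and $\varphi\vee\psi\ge a'$ everywhere.

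Take $Y=[0,1]$ and
$$f(x,0)=\varphi(x),\qquad f(x,1)=\psi(x),\qquad f(x,y)=w\quad(0<y<1).$$
Each set $\{f(x,\cdot)\ge z\}$ is $Y$, $\{0\}$, $\{1\}$, or empty. The hypotheses of (c) hold, but $z_*=w<a'\le z^*$. This contradiction finishes the proof. ∎

The spaces in [2] are Hausdorff. The next theorem treats that convention, as well as the linear setting of [13].

**Theorem 2.3.** *Let $Z$ be a complete lattice.*

(1) *Restricted to Hausdorff spaces, each of the statements* (b) *and* (c) *of Theorem 2.2 holds if and only if $Z$ is a $C_H$-continuous frame.*

(2) *Restricted to convex subsets $X,Y$ of Hausdorff topological vector spaces, statement* (c) *holds if and only if $Z$ is $C_H$-continuous and* (1.1) *holds for countable $S$.*

*Proof.* (1) The proof of Theorem 2.1 uses (P) only for finite discrete spaces and for $L$ with an isolated point added. For Hausdorff $Y$ it therefore works with $\prec_H$ in place of $\prec$. Conversely, the spaces in Step 1 of Theorem 2.2 are Hausdorff when the $K_i$ are, and those in Step 2 are always Hausdorff.

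(2) *Sufficiency.* Follow the proof of Theorem 2.1 with $\prec_H$ and $L=Y$. Apart from finite distributivity, the frame law was used in two places.

The first was the representation of $p_1(x)\wedge p_2(x)$ as a supremum of elements $d$. This now follows from (1.3) for the two mappings $g\wedge f(x_i,\cdot)$ on $Y$, because $\inf g([y,y'])=g(y)\wedge g(y')$.

The second was the closedness of $E_i$. By (1.3), with one of the two mappings constant, $E_i$ is an intersection of sets
$$\{x\in[x_1,x_2]:a\wedge f(x,y)\le w\},\qquad a=c\wedge f_H(y)\wedge f(x_i,y).$$
Let $\xi_n$ belong to such a set and converge to $\xi$. Lower semi-continuity gives $f(\xi,y)\le\sup_nf(\xi_n,y)$. The countable case of (1.1) then gives $a\wedge f(\xi,y)\le w$. Since a segment is metrizable, the set is closed.

*Necessity.* Let $g_i:K_i\to Z$ be upper semi-continuous, with $K_i$ compact Hausdorff. Let $\mathscr M_i$ be the weak\* compact convex set of nonnegative Radon measures $\mu$ on $K_i$ of mass $|\mu|\le1$. On $\prod\mathscr M_i$ put
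$$G((\mu_i))=\inf_i\ \inf g_i(\operatorname{supp}\mu_i).$$
The set $\{G\ge c\}$ consists of the families in which each $\mu_i$ is supported in the closed set $\{g_i\ge c\}$. It is closed and convex. Hence (2.4) is quasi-concave in $y$ whenever the sets $T(x)$ are convex.

For $I=\{1,2\}$, take $X=[0,1]$, $Y=\{(\mu_1,\mu_2):|\mu_1|+|\mu_2|=1\}$, and
$$T(0)=\{|\mu_1|\ge\tfrac12\},\qquad T(1)=\{|\mu_2|\ge\tfrac12\},\qquad T(x)=Y\quad(0<x<1).$$
Each set $\{x:y\notin T(x)\}$ is $\{0\}$, $\{1\}$, or empty. Dirac measures show that $z^*$ is at least the left side of (1.3). On $T(0)\cap T(1)$ both measures are nonzero, so $z_*$ is at most the right side. Thus (1.3) holds for two mappings. Induction, using products of the $K_i$, gives it for finite $I$.

Now let $I$ be an infinite cardinal, viewed as an initial ordinal, and assume (1.3) for index sets of smaller cardinality. Take $X=\Delta(I)$, $Y=\prod\mathscr M_i$, and
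$$T(x)=\{(\mu_j):|\mu_j|=1\text{ for all }j\le\min\operatorname{supp}x\}.$$
If all coordinates of $y$ have mass $1$, then $\{x:y\notin T(x)\}$ is empty. Otherwise it equals $\{x:x_j=0\text{ for }j<j_0\}$, where $j_0$ is the first index with $|\mu_{j_0}|<1$. So (2.4) applies.

Given $x$, let $i=\min\operatorname{supp}x$. Use Dirac measures for $j\le i$ and zero measures for $j>i$. By the induction hypothesis,
$$\sup G(T(x))\ge\inf_{j\le i}\ \sup g_j(K_j).$$
Thus $z^*$ is at least the left side of (1.3). On $\bigcap_xT(x)$ all the measures are nonzero, so $z_*$ is at most the right side. By transfinite induction, $Z$ is $C_H$-continuous.

Finally, suppose that (1.1) fails for a sequence. In Step 2 of Theorem 2.2 we then have $\lambda=\omega$, so $X$ is order-isomorphic to $[0,1]$. That step gives a counterexample on $[0,1]\times[0,1]$. ∎

*Remark.* The classes in (1) and (2) differ. Let $Z$ be $\omega_1\times\{0,1\}$ in the product order, with a greatest element added. Every nonempty Scott-closed set is of the form ${\downarrow}\{a,b\}$. Hence each of the elements $c=(\alpha,0)$ and $c=(0,1)$ satisfies $c\prec c$, and $Z$ is C-continuous. The law (1.1) holds for countable $S$, but fails for $a=(0,1)$ and $S=\omega_1\times\{0\}$. So Sion's theorem holds in this lattice, while its version for interval spaces does not.

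Call $Z$ *admissible* if it satisfies the equivalent conditions of Theorem 2.2. The necessity arguments in the next two corollaries work with $\prec_H$ as well. Their criteria therefore also apply in both settings of Theorem 2.3.

**Corollary 2.4.** *Every completely distributive complete lattice, in particular every product of complete chains, is admissible. A finite lattice is admissible if and only if it is distributive. A complete Boolean algebra is admissible if and only if it is atomic.*

*Proof.* Complete distributivity gives (1.1) and (1.3). Finite distributive lattices and atomic complete Boolean algebras are completely distributive, and admissible lattices are distributive. Finally, let $0\ne c\prec z$ in a Boolean algebra. By (1.2), $c\le a$ or $c\le\neg a$ for every $a$, so $c$ is an atom. ∎

In a Riesz space, call $c>0$ an *atom* if $[0,c]$ is totally ordered. The space is *atomic* if each $z>0$ is the supremum of the atoms below it.

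**Corollary 2.5.** *Let $E$ be a Dedekind complete Riesz space. All order intervals $[0,u]$ of $E$ are admissible if and only if $E$ is atomic.*

*Proof.* Each $[0,u]$ is a frame, by the infinite distributive law of Riesz spaces. Let $c\le z$ be an atom, and let $S\subset[0,u]$ be nonempty and Scott-closed with $\sup S\ge z$. Then $c$ is the supremum of the chain $\{c\wedge s:s\in S\}\subset S$. Hence $c\prec z$.

Conversely, let $0\ne c\prec z$ and $a,b\in[0,c]$. Let $\pi$ be the projection onto the band generated by $(a-b)^+$. Since $z=\pi z\vee(z-\pi z)$, (1.2) gives $c\le\pi z$ or $c\le z-\pi z$. In the first case $(b-a)^+$ both lies in the band and is disjoint from it, so it is zero. In the second case $(a-b)^+=0$ for the same reason. Thus $c$ is an atom. ∎

*Remark.* Theorem 2.1 thus holds in the order intervals of $\ell^p$. In $L^p[0,1]$, $1\le p<\infty$, it fails even for
$$f(x,y)=(1-x)\chi_{[0,y]}+x\chi_{(y,1]}\qquad(x,y\in[0,1]).$$
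This function is jointly norm continuous, affine in $x$, and monotone in $y$, but $z_*=0$ and $z^*=\tfrac12$.

Such spaces can still be handled under stronger hypotheses on $f(\cdot,y)$, including the proper quasi-convexity used by Ferro [3]. A complete lattice is *meet-continuous* if (1.1) holds for directed $S$. Finite lattices and order intervals of Dedekind complete Riesz spaces are examples.

**Corollary 2.6.** *Let $X$ be an interval space, $Y$ a compact space, and $P$ a meet-continuous complete lattice. Suppose that $f:X\times Y\to P$ has these properties:*

(i) *$\{f_A\ge z\}$ is closed and connected for all $A\in\mathscr F(X)$ and $z\in P$;*

(ii) *if $x\in[x_1,x_2]$ and $y\in Y$, then $f(x,y)\le f(x_1,y)$ or $f(x,y)\le f(x_2,y)$;*

(iii) *$\{x:f(x,y)\in S\}$ is closed for every $y\in Y$ and every Scott-closed $S\subset P$.*

*Let $z\in P$. If for each $x$ there is a $y$ with $f(x,y)\ge z$, then some $\bar y$ satisfies $f(x,\bar y)\ge z$ for all $x$.*

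*Proof.* Let $\Gamma(P)$ be the complete lattice of nonempty Scott-closed subsets of $P$, ordered by inclusion. It is known to be a C-continuous frame (see [6, 11]), and we recall the arguments.

For $S,T\in\Gamma(P)$, the set $\{p:p\wedge s\in T\text{ for all }s\in S\}$ is Scott-closed by meet-continuity, and it serves as $S\to T$. Next, let $\mathscr S\subset\Gamma(P)$ be nonempty and Scott-closed, and let $D\subset\bigcup\mathscr S$ be nonempty and directed. The sets ${\downarrow}d$, $d\in D$, form a directed subfamily of $\mathscr S$ with supremum ${\downarrow}\sup D$. Hence $\bigcup\mathscr S$ is Scott-closed and equals $\sup\mathscr S$. Thus ${\downarrow}p\prec S$ whenever $p\in S$.

Now put $F(x,y)={\downarrow}f(x,y)\in\Gamma(P)$. We have
$$\{F_A\supset S\}=\{f_A\ge\sup S\},\qquad\{F(\cdot,y)\subset S\}=\{f(\cdot,y)\in S\},$$
and (ii) makes $F(\cdot,y)$ quasi-convex. So Theorem 2.1 applies to $F$. By the proof of Proposition 1.1, both suprema over $Y$ in its conclusion are unions. Therefore
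$$\bigcap_x\bigcup_y{\downarrow}f(x,y)=\bigcup_y\bigcap_x{\downarrow}f(x,y),$$
which is the assertion. ∎

*Remark.* By Raney's theorem [12], a complete lattice is completely distributive exactly when complete homomorphisms into complete chains separate its points. Admissible lattices can be very far from this. Let $P$ be a nontrivial atomless complete Boolean algebra. Then $\Gamma(P)$ is admissible, yet every mapping $\theta$ from $\Gamma(P)$ into a complete chain that preserves nonempty suprema and infima is constant.

Indeed, suppose that $t_0=\theta(\{0\})<t_1=\theta(P)$. Choose $s$ strictly between $t_0$ and $t_1$ if possible, and put $s=t_0$ otherwise. In either case $S_0=\bigcap\{S:\theta(S)>s\}$ has $\theta(S_0)>t_0$, so it contains some $p\ne0$. Write $p$ as the supremum of an infinite sequence of disjoint nonzero elements $p_n$, and put $d_n=\neg p\vee p_1\vee\dots\vee p_n$. Since $\sup_n{\downarrow}d_n=P$, we have $\theta({\downarrow}d_n)>s$ for some $n$. Then $p\le d_n$, which is false.

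## 3. Applications to Variational Inequalities

The results of Section 2 give the following lattice-valued variational inequalities.

**Theorem 3.1.** *Let $X$ be a compact interval space, $Z$ a C-continuous frame, and $r\in Z$. Let $\varphi:X\times X\to Z$ satisfy conditions* (i)–(iii) *of Theorem 2.1, with $\varphi(x,x)\le r$ for all $x$. Put $M(x)=\sup_y\varphi(x,y)$. Then $\inf_xM(x)\le r$.*

*If, in addition, each $\varphi(\cdot,y)$ is lower semi-continuous on $X$ and $M(X)$ is directed downward, then some $x_0\in X$ satisfies $\varphi(x_0,y)\le r$ for all $y\in X$.*

*Proof.* By Theorem 2.1,
$$\inf_xM(x)=\sup_y\inf_x\varphi(x,y)\le\sup_y\varphi(y,y)\le r.$$
Under the additional assumptions, the sets $\{M\le M(x)\}$, $x\in X$, are closed and have the finite intersection property. A common point $x_0$ has $M(x_0)=\inf M(X)\le r$. ∎

*Remark.* Directedness is automatic in a chain, so Theorem 3.1 contains [2, Theorem 3.1].

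**Corollary 3.2.** *Let $X$ be a compact interval space, $P$ a meet-continuous complete lattice, and $z\in P$. Let $\varphi:X\times X\to P$ satisfy conditions* (i)–(iii) *of Corollary 2.6, with $\varphi(x,x)\not\ge z$ for all $x$. Then some $x_0\in X$ satisfies $\varphi(x_0,y)\not\ge z$ for all $y\in X$.*

*Proof.* Otherwise Corollary 2.6 gives a point $\bar y$ with $\varphi(x,\bar y)\ge z$ for all $x$. Taking $x=\bar y$ is a contradiction. ∎

## 4. Applications to Coincidence Point Problems

A mapping $F:X\times Y\to Z$ can be read as a fuzzy set-valued mapping, in which $F(x,y)$ is the degree to which $y$ belongs to the image of $x$.

**Theorem 4.1.** *Let $X$ be a compact interval space, $Y$ a topological space, $S:X\to Y$ continuous, and $Z$ a C-continuous frame. Suppose that $F:X\times Y\to Z$ has these properties:*

(i) *$F(x,\cdot)$ is upper semi-continuous for each $x\in X$;*

(ii) *$F_A\circ S$ is level-connected for each $A\in\mathscr F(X)$;*

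(iii) *for each $u\in X$, $F(\cdot,S(u))$ is quasi-convex and is lower semi-continuous on every interval.*

*Put $h=\inf_x\sup_uF(x,S(u))$. Then for each $c\prec h$ there is an $x^*\in X$ with $F(x^*,S(x^*))\ge c$. In particular, $\sup_xF(x,S(x))\ge h$.*

*Proof.* Apply Theorem 2.1 to $f(x,u)=F(x,S(u))$. The upper semi-continuous mapping $u\mapsto\inf_xf(x,u)$ has supremum $h$. By Proposition 1.1, it is at least $c$ at some point $x^*$, and then $f(x^*,x^*)\ge c$. The last assertion follows from C-continuity. ∎

*Remark.* Taking $Z=\{0,1\}$, and for $F$ the indicator of the graph of a set-valued mapping, we recover [2, Theorem 4.1]. Taking $Y=X$ and $S$ the identity gives a fixed point theorem for fuzzy mappings with values in any C-continuous frame.
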